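# Dimension Reduction for Sparse Conditional Densities without Exhaustive Search under Arbitrary Covariate Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the conditional distribution of a bounded response is a Hölder function of at most $s$ of $p$ bounded covariates, with $s$ fixed and known. Marginal screening can miss covariates that act only jointly, while exhaustive search visits order $p^s$ subsets. We show that for $s\ge3$ and every covariate distribution, integrated squared error $\varepsilon$ is attainable with $p^{s/3}$ observations and $p^{0.791s}$ arithmetic operations, up to factors polynomial in $\log p$ and $1/\varepsilon$. The same holds for a Hölder conditional density. Smaller polynomial savings hold for $s=2$, and whenever the sample size is a fixed positive power of $p$. At a comparable cost, one can select every covariate whose leave-one-out importance exceeds $\varepsilon$, and no irrelevant covariate. No marginal signal is required. It follows that Boolean functions of $s$ variables are learnable under every distribution with the exponent Valiant obtained for noisy parities of independent uniform bits. We also give an application to average treatment effects.

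*JEL classification:* C14, C21, C52, C55

## 1 Introduction

Conditional densities and propensity scores are basic inputs to econometric procedures. With many covariates, estimating them nonparametrically requires a restriction such as sparsity. If only $s$ of the $p$ covariates matter, a sample size logarithmic in $p$ can suffice to identify them (Comminges and Dalalyan, 2012). The obstacle is then the search over order $p^s$ subsets.

Mei, Ouyang, and Yang (2025) seek to avoid this search without restricting distributions or functional forms. Following Fan and Lv (2008), they screen one covariate at a time, given pre-selected controls, and refine the short list by cross-validation. Their theory requires each relevant covariate to be individually dependent on the response given the controls. It also requires the number of such dependent covariates to be bounded. The first condition excludes pure interactions. The second excludes designs in which all covariates share a factor, including their own Design 3. We ask whether exhaustive search can be avoided when both conditions are dropped.

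To state the answer, let $Y$ be the response, $\boldsymbol W$ the pre-selected controls, and $\boldsymbol X$ the $p$ candidate covariates. Let $\omega\in(2,3)$ be any number such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025). Put

$$\kappa_s=\min\{s/3,\ (s-1)/2\}.$$

For every covariate distribution and every $1\le m\le p^{\kappa_s}$, we estimate a sparse Hölder conditional distribution using

$$m\ \text{ observations}\qquad\text{and}\qquad p^s/m^{3-\omega}\ \text{ operations},\tag{1.1}$$

up to factors polynomial in $\log p$ and the inverse accuracy. At the largest $m$, the cost is $p^{\omega s/3}\le p^{0.791s}$ for $s\ge3$, and $p^{(1+\omega)/2}\le p^{1.686}$ for $s=2$.

The estimator uses all covariates. A refinement step then selects those that cannot be omitted without a given loss of fit. This recovers the relevant set under a quantitative version of the "unambiguity" condition of Mei, Ouyang, and Yang. Some such condition is needed. Without it, the Strong Exponential Time Hypothesis (SETH) implies that finding a nearly best subset takes time $p^{s-o(1)}$.

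The closest earlier work concerns juntas, which are Boolean functions of $s$ coordinates. For independent uniform covariates, Mossel, O'Donnell, and Servedio (2004) first reduced the exponent by a constant factor. Valiant (2015) obtained exponents of essentially $\omega s/4$ without label noise and $\omega s/3$ with it. His method adds many interactions with random signs and evaluates the sums by fast matrix multiplication. It needs most interactions to be nearly uncorrelated with the response. Related gap conditions govern the running times in Karppa, Kaski, and Kohonen (2018) and Thanei, Meinshausen, and Shah (2018). Under dependence, every interaction may be strongly correlated with the response.

Approximate closest-pair algorithms need no gap, but their saving in the exponent vanishes as the required accuracy increases (Valiant, 2015; Alman, Chan, and Williams, 2016). Under SETH this is unavoidable for the closest-pair problem (Rubinstein, 2018). Other approaches gain speed through restrictions:

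- Azadkia and Chatterjee (2021) assume that every insufficient set can be improved by one covariate.
- Xu, Chen, and Lafferty (2016) assume convexity and independence between relevant and irrelevant covariates.
- Kalai and Teng (2008) and Chandrasekaran and Klivans (2025) treat randomly perturbed product distributions and Markov random fields, respectively.

To our knowledge, (1.1) gives the first exponent $cs$, with $c<1$ independent of $s$ and of the accuracy, that holds for every covariate distribution. This is so even for noiseless juntas.

The main idea is to change the residual before searching it. If many interactions correlate with the residual, a cheap dense fit can absorb that correlation. About $m$ observations suffice to reduce the average squared correlation to order $1/m$, whatever the design. We show that this weak property is enough for a fast search.

Section 2 develops the procedure, Section 3 applies it to treatment effects, and Section 4 concludes. Appendix A gives the lower bound for subset selection, and Appendix B describes the search algorithm. Appendices C and D contain the main proofs and technical lemmas.

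**Notation.** We write $[d]=\{1,\dots,d\}$. The symbols $|\cdot|$, $|\cdot|_\infty$, and $\|\cdot\|$ denote the Euclidean, maximum, and population $L^2$ norms. For functions that also depend on $y\in[0,1]$, the last norm integrates over $y$ with Lebesgue measure. Population quantities evaluated at a fitted function treat that function as fixed. An arithmetic operation, comparison, array access, or uniform random draw has unit cost. The constant $C$ may change between appearances.

## 2 Dimension Reduction for Conditional Densities

We first treat a scalar regression. Let $(\boldsymbol Z,U)$ have any joint distribution with $U\in[0,1]$, and suppose i.i.d. observations are available. Let $\phi_1,\dots,\phi_d$ be functions of $\boldsymbol Z$ with values in $[-1,1]$, jointly computable in $O(d)$ operations. Assume $s,d\ge2$.

For $A=(a_1,\dots,a_s)\in[d]^s$, define the interaction $\phi_A=\phi_{a_1}\cdots\phi_{a_s}$. There are $N=d^s$ interactions. Put

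$$R(h)=\mathbb E(U-h(\boldsymbol Z))^2,\qquad \mathcal F_\Lambda=\Big\{\sum_A\beta_A\phi_A:\ \sum_A|\beta_A|\le\Lambda\Big\}.$$

### 2.1 The Dependence Measure and the Whitening Step

For a fit $h$, we measure the remaining dependence by

$$c_A(h)=\mathbb E[(U-h(\boldsymbol Z))\phi_A(\boldsymbol Z)],\qquad \Gamma(h)=\sum_Ac_A(h)^2.$$

Orthonormal interactions would give $\Gamma(h)\le R(h)$. In general, $\Gamma(h)$ can be of order $N$. The following step, which we call whitening, reduces it.

Let $\Phi(\boldsymbol z)=N^{-1/2}(\phi_A(\boldsymbol z))_A$, so that $|\Phi|\le1$. Take $T$ fresh observations and $\eta\in(0,1/2]$. Starting from $\theta_1=0$, set

$$r_i=U_i-h(\boldsymbol Z_i)-\theta_i'\Phi(\boldsymbol Z_i),\qquad \theta_{i+1}=\theta_i+\eta r_i\Phi(\boldsymbol Z_i).\tag{2.1}$$

The new fit is $h^+=h+\bar\theta'\Phi$, where $\bar\theta=T^{-1}\sum_{i\le T}\theta_i$. Vectors of length $N$ are never formed. Each $\theta_i$ is stored as a combination of the $\Phi(\boldsymbol Z_j)$, and inner products are computed from

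$$\Phi(\boldsymbol z)'\Phi(\tilde{\boldsymbol z})=\Big(d^{-1}\sum_{a=1}^d\phi_a(\boldsymbol z)\phi_a(\tilde{\boldsymbol z})\Big)^s.\tag{2.2}$$

**Proposition 2.1.** *If $R(h)<\infty$, then*

$$\mathbb ER(h^+)\le\frac{R(h)}{1-\eta},\qquad \mathbb E\Gamma(h^+)\le\frac{4NR(h)}{\eta T}.$$

**Remark 2.1.** Recursion (2.1) is the least-mean-squares algorithm with the averaging of Polyak and Juditsky (1992). The potential argument in our proof is as in Cesa-Bianchi, Long, and Warmuth (1996). Removing common variation before screening is also familiar from factor profiling (Wang, 2012). Here no factor model is assumed, and whitening need not improve the fit. Its role is to make the next step fast.

### 2.2 Screening and Its Error Bound

**Proposition 2.2.** *Let $1\le m\le d^{\kappa_s}$, $V\ge1$, and $t\in(0,1)$. Suppose*

$$R(h)\le V,\qquad \Gamma(h)\le VN/m.\tag{2.3}$$

*The algorithm in Appendix B returns $\hat A\in[d]^s$ and $\hat\varsigma\in\{-1,1\}$ such that, with probability at least $1-t$,*

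$$\hat\varsigma\,c_{\hat A}(h)\ge\max_A|c_A(h)|-2t.$$

*It uses $m$ observations of $(\boldsymbol Z,U-h(\boldsymbol Z))$ and $Nm^{\omega-3}$ operations, up to factors polynomial in $V$, $s$, $\log d$, and $1/t$. These resource bounds hold even when (2.3) fails.*

We alternate whitening and screening within the relaxed greedy scheme of Jones (1992) and Lee, Bartlett, and Williamson (1996). Start from $h_0=0$. In round $k$, whiten $h_{k-1}$, screen the residual of $h_{k-1}^+$, and set

$$h_k=(1-\gamma)h_{k-1}^++\gamma\Lambda\hat\varsigma\phi_{\hat A}.\tag{2.4}$$

Every step uses fresh observations. For accuracy $\varepsilon$, the tuning parameters are

$$\gamma=\frac{\varepsilon}{16\Lambda^2},\quad \eta=\frac{\gamma\varepsilon}{16},\quad T=\Big\lceil\frac m\eta\Big\rceil,\quad t=\Big(\frac{\varepsilon}{64\Lambda}\Big)^2,\quad V=\frac{12}t,\quad K=\Big\lceil\frac{\log(4/\varepsilon)}\gamma\Big\rceil.\tag{2.5}$$

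The estimator $\hat h$ is $h_K$ truncated to $[0,1]$.

**Theorem 2.3.** *Let $\Lambda\ge1$, $\varepsilon\in(0,1)$, and $1\le m\le d^{\kappa_s}$. For every distribution of $(\boldsymbol Z,U)$ with $U\in[0,1]$,*

$$\mathbb ER(\hat h)\le\min_{f\in\mathcal F_\Lambda}R(f)+\varepsilon.$$

*The procedure uses at most $Pm$ observations and $Pd^sm^{\omega-3}$ operations, where $P=C\{s\Lambda\log(2d)/\varepsilon\}^C$ and $C$ depends only on $\omega$. The same operation bound covers evaluating $\hat h$ at a new point.*

The theorem allows $\mathcal F_\Lambda$ to be misspecified and $s$ to grow. Its simplest consequence concerns juntas.

**Corollary 2.4.** *Let $\boldsymbol X\in\{0,1\}^p$ have any distribution. Let $Y$ be binary, with $\Pr(Y=1\mid\boldsymbol X)$ depending on at most $s$ coordinates, where $3\le s\le p$. A classifier whose expected error is within $\varepsilon$ of the Bayes error can be computed from $Pp^{s/3}$ observations in $Pp^{\omega s/3}$ operations. Here $P=(2^s\log p/\varepsilon)^C$, and $C$ depends only on $\omega$.*

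We now return to conditional distributions. Write $\boldsymbol Z=(\boldsymbol X,\boldsymbol W)$, where $\boldsymbol W$ has fixed dimension $w\ge0$. Let $F(y\mid\boldsymbol z)$ be the conditional CDF.

**Assumption 1.**

1. The observations are i.i.d., with $Y\in[0,1]$, $\boldsymbol Z\in[0,1]^{p+w}$, and $p>s\ge2$.
2. There is a set $S\subset[p]$ with at most $s$ elements such that $F(y\mid\boldsymbol z)$ depends on $\boldsymbol z$ only through $\boldsymbol z^*=(\boldsymbol x_S,\boldsymbol w)$.
3. For all $y$ and all $\boldsymbol z,\tilde{\boldsymbol z}$ in the support, $|F(y\mid\boldsymbol z)-F(y\mid\tilde{\boldsymbol z})|\le L|\boldsymbol z^*-\tilde{\boldsymbol z}^*|_\infty^\alpha$. The constants $s$, $L$, and $\alpha\in(0,1]$ are known.

Covariates may be discrete, continuous, or functions of one another. Part (3) is automatic when they take values in a fixed finite set. From now on, $C$ may depend on $(s,w,L,\alpha,\omega)$.

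**Theorem 2.5.** *Suppose Assumption 1 holds. Let $\varepsilon\in(0,1)$, $1\le m\le p^{\kappa_s}$, and $P=C(\log p/\varepsilon)^C$.*

1. *An estimator satisfying $\mathbb E\|\hat F-F\|^2\le\varepsilon$ can be computed from $Pm$ observations in $Pp^sm^{\omega-3}$ operations.*
2. *Suppose also that the conditional density $f(y\mid\boldsymbol z^*)$ is $(L,\alpha)$-Hölder in $(y,\boldsymbol z^*)$ for the maximum norm. Then the same resources give an estimator satisfying $\mathbb E\|\hat f-f\|^2\le\varepsilon$.*

No signal strength condition is imposed, and $S$ need not be unique.

### 2.3 Refinement and Post-Selection Estimation

Define the leave-one-out importance of $X_j$ by

$$\iota_j=\int_0^1\mathbb E\operatorname{Var}\big(F(y\mid\boldsymbol Z)\mid\boldsymbol X_{-j},\boldsymbol W\big)\,dy.$$

It vanishes exactly when $Y\perp X_j\mid(\boldsymbol X_{-j},\boldsymbol W)$. It can be large even when $Y\perp X_j\mid\boldsymbol W$.

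Fix $\tau,\delta\in(0,1)$ and run $M=\lceil8s\log(2p/\delta)\rceil$ independent trials. In each trial, retain each $X_j$ independently with probability $1-1/(2s)$, and replace the others by zero. Then compute the CDF estimator of Theorem 2.5 on fresh data, with $\varepsilon=\tau/16$.

Score each fit by averaging

$$\int_0^1\{\mathbf 1(Y\le y)-\hat F(y\mid\boldsymbol Z)\}^2dy$$

over $\lceil32\tau^{-2}\log(4M/\delta)\rceil$ validation observations. Accept the trials whose score is within $\tau/2$ of the smallest. Let $\hat S$ contain the covariates retained in every accepted trial.

**Theorem 2.6.** *Suppose Assumption 1 holds and $1\le m\le p^{\kappa_s}$. With probability at least $1-\delta$,*

$$\{j:\iota_j\ge\tau\}\subset\hat S\subset S.$$

*The procedure uses at most $Pm$ observations and $Pp^sm^{\omega-3}$ operations, with $P=C\{\log(p/\delta)/\tau\}^C$.*

**Corollary 2.7.** *Suppose Assumption 1 holds with fixed constants, $p\to\infty$, and the sample size satisfies $n\ge p^a$ for a fixed $a\in(0,\kappa_s]$. Suppose also that $\min_{j\in S}\iota_j\ge\tau$ for a known $\tau=p^{-o(1)}$. Then $S$ is recovered with probability tending to one in*

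$$p^{\,s-(3-\omega)a+o(1)}$$

*operations. Any estimator computed on the selected covariates therefore equals its version based on $S$ with probability tending to one.*

The regime studied by Mei, Ouyang, and Yang, in which $p$ grows polynomially in $n$, thus permits a polynomial saving over exhaustive search. A subsequent kernel estimator inherits the convergence rate in probability and the limit distribution of its oracle version. A binary response gives the same statement for the propensity score.

### 2.4 Summary of the Procedure

1. **Initialize.** Bin the covariates and use the bin indicators as features.
2. **Whiten.** Apply (2.1) to the current residual.
3. **Screen.** Find a nearly most correlated interaction, as in Appendix B.
4. **Iterate.** Update by (2.4), and repeat Steps 2–3 for $K$ rounds. Do this for each response threshold on a grid.
5. **Refine.** If a list of covariates is wanted, rerun Steps 1–4 on random subsets and intersect the accepted subsets.

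## 3 Estimating Average Treatment Effects

Let $D$ be a binary treatment and $Y=Y(D)$. Write $\pi(\boldsymbol z)=\Pr(D=1\mid\boldsymbol Z=\boldsymbol z)$, $\mu_a(\boldsymbol z)=\mathbb E[Y(a)\mid\boldsymbol Z=\boldsymbol z]$, and $\psi=\mathbb E[Y(1)-Y(0)]$. Mei, Ouyang, and Yang observe that sparsity of either the treatment or the outcome model permits dimension reduction. We obtain a computational counterpart.

**Assumption 2.**

1. Assumption 1(1) holds, and $(Y(0),Y(1))\perp D\mid\boldsymbol Z$.
2. For a known $\epsilon_0>0$, $\epsilon_0\le\pi\le1-\epsilon_0$.
3. Either $\pi$, or each of $\mu_0$ and $\mu_1$, is an $(L,\alpha)$-Hölder function of $\boldsymbol W$ and at most $s$ coordinates of $\boldsymbol X$. The constants $s,L,\alpha$ are known.

Estimate all three functions by Theorem 2.3 with bin indicators, fitting $\mu_a$ within arm $a$. Truncate $\hat\pi$ to $[\epsilon_0,1-\epsilon_0]$. Let $\hat\psi$ be the average over fresh observations of the usual doubly robust score

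$$\hat\mu_1-\hat\mu_0+\frac{D(Y-\hat\mu_1)}{\hat\pi}-\frac{(1-D)(Y-\hat\mu_0)}{1-\hat\pi}.$$

**Theorem 3.1.** *Under Assumption 2, the procedure can be tuned so that $\mathbb E|\hat\psi-\psi|\le\varepsilon$ within the resource bounds of Theorem 2.5, with $C$ depending also on $\epsilon_0$. It need not know which alternative in Assumption 2(3) holds.*

Allowing arbitrary designs matters here even when the covariates are independent in the population. Selection through an unrestricted propensity score can make them dependent within each arm.

## 4 Conclusion

Sparse Hölder conditional densities can be estimated polynomially faster than their candidate supports can be listed, under any covariate distribution, once the sample size is a power of $p$. The relevant covariates can be recovered at that speed when each has non-negligible leave-one-out importance.

The results have limits. The cost remains $p^{\Theta(s)}$, and lowering $\omega/3$ would also improve Valiant's exponent for noisy parities. The factors in $1/\varepsilon$ have high degree, so we claim neither minimax rates nor root-$n$ inference without a signal condition. We have not studied rounding error or numerical performance.

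# Supplementary Appendix

## A Additional Result: Selection in Ambiguous Designs

Randomized SETH states that for every $\zeta>0$ there is a $k$ such that $k$-SAT on $v$ variables has no bounded-error algorithm running in time $O(2^{(1-\zeta)v})$. The next proposition combines standard reductions (Haussler, 1988; Pătraşcu and Williams, 2010) and is included for comparison. It concerns the usual word model of computation, whereas our upper bounds count arithmetic operations.

**Proposition A.1.** *Assume randomized SETH, and fix $s\ge2$ and $\zeta\in(0,1)$. Consider binary $(\boldsymbol X,Y)$ with $Y$ a function of $s$ covariates. No algorithm with sampling access and running time $O(p^{s-\zeta})$ can, for every such distribution, return with probability at least $2/3$ a set $S'$ of at most $s$ covariates satisfying $\mathbb E\operatorname{Var}(Y\mid\boldsymbol X_{S'})\le(\log p)^{-2}$.*

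**Proof.** By the sparsification lemma (Impagliazzo, Paturi, and Zane, 2001), a $k$-SAT formula is a disjunction of at most $2^{\zeta v/(2s)}$ formulas with $O(v)$ clauses each. These can be listed in that time, up to polynomial factors.

For one such formula, split the variables into $s$ nearly equal blocks. Create one covariate for each assignment to each block, so $p\asymp2^{v/s}$. Let the universe consist of the clauses and the blocks, with $M=O(v)$ elements. A covariate covers its own block and the clauses it satisfies. A cover of size $s$ exists exactly when the formula is satisfiable.

Let $Y$ be a fair coin. If $Y=0$, put $\boldsymbol X=0$. Otherwise draw a uniform element of the universe, and let $X_j$ indicate whether $j$ covers it. For a satisfiable formula, $Y$ is the maximum of $s$ covariates.

If $S'$ is not a cover, the event $\boldsymbol X_{S'}=0$ has mass $1/2$ with $Y=0$ and mass at least $1/(2M)$ with $Y=1$. Hence $\mathbb E\operatorname{Var}(Y\mid\boldsymbol X_{S'})\ge1/(2M+2)$, which exceeds $(\log p)^{-2}$ for large $v$. The algorithm would therefore return a cover, and this can be checked. It would solve $k$-SAT in time $2^{(1-\zeta/(2s))v}\operatorname{poly}(v)$ for every $k$. ∎

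## B Algorithm: Screening the Interactions

Here $\tilde O$ hides factors polynomial in $V$, $s$, $\log d$, and $1/t$. Write $r=U-h(\boldsymbol Z)$. Split $A=(I,J)$ into tuples of lengths $s_1=\lfloor s/2\rfloor$ and $s_2=\lceil s/2\rceil$. Then $(c_{IJ})$ is an $N_1\times N_2$ matrix, with $N_i=d^{s_i}$. Define

$$B_1=\min\{N_1,\sqrt{N/m}\},\qquad B_2=\frac N{mB_1},\qquad g_i=\frac{N_i}{B_i}.$$

The restriction $m\le d^{\kappa_s}$ gives $m\le N_1$, $m^3\le N$, and $m^2d\le N$. Consequently,

$$m\le B_i\le N_i,\qquad B_1B_2=N/m,\qquad g_1g_2=m,\qquad md\le N/m.\tag{B.1}$$

Our budget is $\mathcal B=Nm^{\omega-3}\ge N/m$. By cutting into square blocks, the product of an $a\times n'$ matrix and an $n'\times a'$ matrix costs

$$O(an'a'\nu^{\omega-3})\quad\text{whenever }1\le\nu\le C\min(a,n',a').\tag{B.2}$$

In particular, all inner products $\sum_a\phi_a(\boldsymbol Z_i)\phi_a(\boldsymbol Z_{i'})$ among $\tilde O(m)$ observations cost

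$$\tilde O((d+m)m^{\omega-1})=\tilde O(\mathcal B).\tag{B.3}$$

### Step 1: Rank the Rows and Columns

A bound on $\Gamma$ still allows a few rows or columns to have large norms. This step identifies them.

From $n'=\lceil g_2\rceil$ fresh observations, form

$$E_{Ii}=r_i\phi_I(\boldsymbol Z_i)/n',\qquad G_{ii'}=\Big(\sum_a\phi_a(\boldsymbol Z_i)\phi_a(\boldsymbol Z_{i'})\Big)^{s_2}.$$

Row $I$ of the empirical version of $(c_{IJ})$ has squared norm $\sum_i(EG)_{Ii}E_{Ii}$. The matrix $G$ is covered by (B.3). Since $g_2\le m\le N_1$, computing $E$ and $EG$ costs

$$\tilde O(N_1g_2^{\omega-1})=\tilde O((N/B_2)g_2^{\omega-2})=\tilde O(\mathcal B).$$

Repeat this $\lceil C\log(N/t)\rceil$ times independently. Rank the rows by their median estimated norm, largest first. Rank the columns in the same way, using $\lceil g_1\rceil$ observations per repetition.

### Step 2: Compute Compressed Matrices

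We use the count sketch of Charikar, Chen, and Farach-Colton (2002), in the product form of Pagh (2013). To hash the rows into $b$ buckets, round $b$ up to a power of two and label the buckets by binary strings. For each position $l\le s_1$ and each $a\in[d]$, draw a uniform bucket $H_l(a)$ and a uniform sign $\sigma_l(a)$, all independently. For $I=(a_1,\dots,a_{s_1})$, put

$$H(I)=\bigoplus_lH_l(a_l),\qquad \sigma_I=\prod_l\sigma_l(a_l),\qquad u_\beta(\boldsymbol z)=\sum_{I:H(I)=\beta}\sigma_I\phi_I(\boldsymbol z),$$

where $\oplus$ is bitwise addition modulo two. Distinct rows collide with probability $1/b$, and their signs are uncorrelated. The vector $u(\boldsymbol z)$ is a convolution of $s_1$ vectors. The fast Walsh–Hadamard transform therefore computes it in $O(s(d+b\log b))$ operations.

Alternatively, we may keep a given set of rows unhashed. Then $u(\boldsymbol z)$ lists their values $\phi_I(\boldsymbol z)$, and their signs are one. Treat the columns independently, in either way, to obtain $v(\boldsymbol z)$. A *sketch* is the matrix

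$$\frac1{n'}\sum_{i=1}^{n'}r_i\,u(\boldsymbol Z_i)v(\boldsymbol Z_i)',$$

computed on fresh observations. Let $\ell=s\lceil\log_2d\rceil+1$ and $Q=146\ell V/t^3$. Compute the following sketches.

- **(a)** Hash the rows into $QB_1$ buckets and the columns into $QB_2$ buckets. Use $n'=\lceil Q\nu\rceil$, with $\nu=m$.
- **(b)** For each $k\in\{1,2,4,\dots\}$ with $k<2B_1$, keep the top $k$ rows, padding with zero rows if necessary. Hash the columns into $QB_1B_2/k$ buckets. Use $n'=\lceil Q\nu\rceil$, with $\nu=1+g_2k/B_1$.
- **(c)** Repeat (b) with rows and columns interchanged.

In (b), (B.1) gives $\nu\le2k$, $\nu\le3m$, and $B_1B_2/k\ge m/2$. Thus every sketch is an $a\times a'$ matrix with

$$aa'=\tilde O(N/m),\qquad \nu\le6\min(a,n',a',m).$$

Forming its two factors costs $\tilde O(\nu(a+a'+d))=\tilde O(N/m)$. By (B.2), multiplying them costs $\tilde O((N/m)\nu^{\omega-2})=\tilde O(\mathcal B)$. There are $O(\log N)$ sketches.

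### Step 3: Decode Candidates

Encode each $A$ by $\ell-1$ bits, one position at a time. For each bit, recompute every sketch with $\phi_A$ multiplied by $-1$ whenever that bit of $A$ equals one. Keep the hashes, signs, and observations unchanged. The modification affects only one position of $A$, so the product form and the cost are preserved.

Each cell now yields a bit string. A bit is one exactly when the corresponding recomputation reverses the sign of that cell. Collect all valid tuples obtained in this way, together with one arbitrary tuple. There are $\tilde O(N/m)$ candidates.

### Step 4: Verify

Estimate $c_A$ for each candidate by the median of $\lceil C\log(N/t)\rceil$ sample means. Each mean uses $\lceil4V/t^2\rceil$ fresh observations, shared across candidates. Return the candidate with the largest absolute estimate, and the sign of that estimate. The cost is $\tilde O(N/m)$.

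Steps 1–4 use $\tilde O(m)$ observations and $\tilde O(\mathcal B)$ operations in total.

## C Main Proofs

**Proof of Proposition 2.1.** Write $e_i=U_i-h(\boldsymbol Z_i)$ and $\Phi_i=\Phi(\boldsymbol Z_i)$. Since $e_i=r_i+\theta_i'\Phi_i$, we have $2r_i\theta_i'\Phi_i\le e_i^2-r_i^2$. Therefore

$$|\theta_{i+1}|^2\le|\theta_i|^2+\eta e_i^2-\eta(1-\eta)r_i^2.$$

Summing and taking expectations gives

$$\mathbb E|\theta_{T+1}|^2\le\eta TR(h),\qquad \sum_{i\le T}\mathbb Er_i^2\le\frac{TR(h)}{1-\eta}.\tag{C.1}$$

Observation $i$ is independent of $\theta_i$, so $\mathbb Er_i^2=\mathbb ER(h+\theta_i'\Phi)$. Convexity of $R$ proves the first claim.

Define the affine map $G(\theta)=\mathbb E[(U-h-\theta'\Phi)\Phi]$, so that $\Gamma(h^+)=N|G(\bar\theta)|^2$. The vectors $\xi_i=r_i\Phi_i-G(\theta_i)$ are martingale differences with $\mathbb E|\xi_i|^2\le\mathbb Er_i^2$. By (2.1),

$$G(\bar\theta)=\frac1T\sum_{i\le T}G(\theta_i)=\frac{\theta_{T+1}}{\eta T}-\frac1T\sum_{i\le T}\xi_i.$$

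Using (C.1) and $\eta\le1/2$,

$$\mathbb E|G(\bar\theta)|^2\le\frac{2R(h)}{\eta T}+\frac{2R(h)}{(1-\eta)T}\le\frac{4R(h)}{\eta T}.\qquad∎$$

**Proof of Proposition 2.2.** The resource bounds are established in Appendix B. Fix a maximizer $A=(I,J)$ of $|c_A|$, and first suppose $|c_A|\ge t$. Condition on Step 1 and on the event in Lemma D.1. We show that in some sketch, the error bound of Lemma D.2 for this entry is at most $73V/Q$.

Suppose $I$ has rank greater than $B_1$ and $J$ has rank greater than $B_2$. In sketch (a), the bound is at most

$$\frac{34V}Q+\frac{34V}Q+\frac V{Q^2}+\frac{V(1+g_1)(1+g_2)}{Qm}\le\frac{73V}Q.$$

Suppose instead that $I$ has rank $j\le B_1$. Use sketch (b) with $j\le k<2j$. Then $\lambda_1=0$ and $\lambda_2\le k/(QB_1B_2)$, so $1+\lambda_2N_2\le\nu$. The bound is at most

$$\frac k{QB_1B_2}\cdot\frac{34VB_1B_2}j+\frac VQ\le\frac{69V}Q.$$

Sketch (c) covers the remaining case in the same way.

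The bound applies to all $\ell$ versions of the chosen sketch. By Chebyshev's inequality, all $\ell$ errors are smaller than $t$, except with probability $73\ell V/(Qt^2)=t/2$. Since $|c_A|\ge t$, all signs are then correct, and Step 3 lists $A$.

In Step 4, each sample mean is within $t$ of its target with probability at least $3/4$. Hoeffding's inequality and a union bound over at most $N$ tuples show that all medians are within $t$, except with probability $t/4$. Including Lemma D.1, the total failure probability is at most $t$. Outside these failures, the Step 4 estimates $\hat c$ satisfy

$$\hat\varsigma c_{\hat A}\ge|\hat c_{\hat A}|-t\ge|\hat c_A|-t\ge|c_A|-2t.$$

If $|c_A|<t$, every output satisfies $\hat\varsigma c_{\hat A}\ge-|c_A|\ge|c_A|-2t$. ∎

**Proof of Theorem 2.3.** Let $f$ minimize $R$ over $\mathcal F_\Lambda$, and write $R^*=R(f)\le R(0)\le1$. In round $k$, put

$$r=U-h_{k-1}^+,\qquad v=\Lambda\hat\varsigma\phi_{\hat A},\qquad \Delta=\max_A|c_A(h^+_{k-1})|-\hat\varsigma c_{\hat A}(h^+_{k-1}).$$

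The coefficient bound on $f$ gives $\langle r,v\rangle\ge\langle r,f\rangle-\Lambda\Delta$. Hence

$$\langle r,U-v\rangle\le\langle r,U-f\rangle+\Lambda\Delta\le\tfrac12(\|r\|^2+R^*)+\Lambda\Delta.$$

Now $U-h_k=(1-\gamma)r+\gamma(U-v)$ and $|U-v|\le2\Lambda$. Expanding the square yields

$$R(h_k)\le(1-\gamma)\|r\|^2+\gamma R^*+2\gamma\Lambda\Delta+4\gamma^2\Lambda^2.\tag{C.2}$$

Let $a_k=\mathbb ER(h_k)$, so $a_0\le1$. Assume inductively that $a_{k-1}\le2$. Proposition 2.1 gives

$$\mathbb E\|r\|^2\le a_{k-1}+4\eta\le4,\qquad \mathbb E\Gamma(h_{k-1}^+)\le8N/m.$$

By Markov's inequality, (2.3) fails with probability at most $12/V=t$. Proposition 2.2 then gives $\Pr(\Delta>2t)\le2t$. Since $\Delta\le2\|r\|$ always holds, the Cauchy–Schwarz inequality gives

$$\mathbb E\Delta\le2t+4\sqrt{2t}\le8\sqrt t.$$

By (2.5), each of $4\eta$, $16\gamma\Lambda\sqrt t$, and $4\gamma^2\Lambda^2$ equals $\gamma\varepsilon/4$. Taking expectations in (C.2),

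$$a_k\le(1-\gamma)a_{k-1}+\gamma(R^*+3\varepsilon/4).$$

This closes the induction and gives $a_K\le e^{-\gamma K}+R^*+3\varepsilon/4\le R^*+\varepsilon$. Truncation cannot increase the risk.

It remains to count resources. The $K$ rounds use $n\le Pm$ observations. Compute (2.2) once for all pairs, at the cost given in (B.3). Every fit is a combination of at most $n$ kernel functions and $K$ interactions. Whitening and evaluating residuals thus cost $O(n^2+nKs)$ per round. This is within the stated bound because $m^2\le N/m$. Proposition 2.2 covers the $K$ searches. Evaluation at a new point costs $O(n(d+s)+Ks)$, which is covered by $md\le N/m$. ∎

**Proof of Corollary 2.4.** Use the $d=2p$ features $\mathbf 1(X_j=0)$ and $\mathbf 1(X_j=1)$. The regression $g$ belongs to $\mathcal F_{2^s}$. Apply Theorem 2.3 with accuracy $\varepsilon^2/4$ and $m=p^{s/3}$. The excess error of $\mathbf 1(\hat h\ge1/2)$ is at most $2\|\hat h-g\|$, and $\|\hat h-g\|^2=R(\hat h)-R(g)$. ∎

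**Proof of Theorem 2.5.** Divide $[0,1]$ into $q$ equal bins. Use the features

$$\mathbf 1(X_j\text{ lies in a given bin and }\boldsymbol W\text{ lies in a given grid cell}).$$

There are $d=pq^{1+w}$ of them. Each grid-cell indicator for $\boldsymbol Z^*$ is a product of $s$ features, repeating a factor if necessary. If $S$ is empty, first add any coordinate to it. Every $[0,1]$-valued histogram in $\boldsymbol Z^*$ therefore belongs to $\mathcal F_\Lambda$ with $\Lambda=q^{s+w}$.

Suppose $g=\mathbb E[U\mid\boldsymbol Z]$ is $(L',\alpha)$-Hölder in $\boldsymbol z^*$. Theorem 2.3 with accuracy $q^{-4}$ gives

$$\mathbb E\|\hat h-g\|^2\le L'^2q^{-2\alpha}+q^{-4}.\tag{C.3}$$

For part (1), fit $U=\mathbf 1(Y\le i/q)$ and use the result as $\hat F(y\mid\cdot)$ on bin $i$. By monotonicity, replacing $F$ by its value at the right endpoint of each bin has squared error at most $1/q$. Thus

$$\mathbb E\|\hat F-F\|^2\le2L^2q^{-2\alpha}+2q^{-4}+2/q.$$

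For part (2), fit the indicator that $Y$ lies in bin $i$, and multiply the fit by $q$. Now (C.3) holds with $L'=L/q$. The bin average of $f$ differs from $f$ by at most $Lq^{-\alpha}$, so

$$\mathbb E\|\hat f-f\|^2\le4L^2q^{-2\alpha}+2q^{-2}.$$

Both bounds are at most $\varepsilon$ for some $q\le C\varepsilon^{-C}$. The number of fits, $\Lambda$, and $d^s/p^s$ are all polynomial in $q$. ∎

**Proof of Theorem 2.6.** Call a trial *good* if it retains $S$ and $\|\hat F-F\|^2\le\tau/8$. A trial retains $S$ with probability at least $1/2$. In that case the modified data satisfy Assumption 1 with the same $F$. By Markov's inequality, the trial is then good with conditional probability at least $1/2$.

For $j\notin S$, a trial is therefore good and omits $j$ with probability at least $1/(8s)$. Except with probability $pe^{-M/(8s)}\le\delta/2$, every $j\notin S$ is omitted by some good trial. Since $p>s$, a good trial then exists.

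The population score of a fit is $R_0+\|\hat F-F\|^2$, where $R_0$ is the score of $F$. The loss lies in $[0,1]$. By Hoeffding's inequality, all validation scores are within $\tau/8$ of their population values, except with probability $\delta/2$.

On these events, every score is at least $R_0-\tau/8$, and good trials score at most $R_0+\tau/4$. All good trials are accepted, so $\hat S\subset S$.

A trial omitting $j$ produces a function of $(y,\boldsymbol X_{-j},\boldsymbol W)$, so $\|\hat F-F\|^2\ge\iota_j$. If $\iota_j\ge\tau$, its score is at least $R_0+7\tau/8$ and it is rejected. Hence $j\in\hat S$. The resource bounds follow from Theorem 2.5 and the evaluation bound in Theorem 2.3. ∎

**Proof of Corollary 2.7.** Take $\delta=1/p$ in Theorem 2.6, so that $P=p^{o(1)}$, and set $m=p^a/P$. ∎

**Proof of Theorem 3.1.** Fix $\varepsilon'\in(0,1)$. By (C.3), each fit can be tuned so that a sparse Hölder regression has expected squared error at most $\varepsilon'$ under its training distribution. Let $n_0$ be the required sample size.

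For each arm, draw $\lceil n_0/(\epsilon_0\varepsilon')\rceil$ observations and use the first $n_0$ from that arm. By Markov's inequality for the waiting time, there are too few with probability at most $\varepsilon'$. In that case set the fit to zero. Each arm's covariate distribution has density at least $\epsilon_0$ relative to the population distribution. Hence either $\mathbb E\|\hat\pi-\pi\|^2\le\varepsilon'$, or $\mathbb E\|\hat\mu_a-\mu_a\|^2\le2\varepsilon'/\epsilon_0$ for both $a$.

Given the fits, the bias of $\hat\psi$ is

$$\mathbb E\Big[(\hat\pi-\pi)\Big\{\frac{\hat\mu_1-\mu_1}{\hat\pi}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi}\Big\}\Big].$$

All three estimation errors are bounded by one. The absolute bias is therefore at most

$$\epsilon_0^{-1}\min\big\{2\|\hat\pi-\pi\|,\ \|\hat\mu_0-\mu_0\|+\|\hat\mu_1-\mu_1\|\big\}.$$

The score is bounded by $1+1/\epsilon_0$. Averaging over $\lceil1/\varepsilon'\rceil$ observations gives $\mathbb E|\hat\psi-\psi|\le C\sqrt{\varepsilon'}$. Take $\varepsilon'=(\varepsilon/C)^2$. ∎

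## D Technical Lemmas

Both lemmas assume (2.3) and use the notation of Appendix B. The first converts the ranks from Step 1 into bounds on norms. The second bounds the error in one cell of a sketch.

**Lemma D.1.** *With probability at least $1-t/4$, for every $j$, the row $I$ of rank $j$ and the column $J$ of rank $j$ satisfy*

$$|c_{I\cdot}|^2\le34VB_2\max(1,B_1/j),\qquad |c_{\cdot J}|^2\le34VB_1\max(1,B_2/j).$$

**Lemma D.2.** *Consider a sketch based on $n'$ observations that includes row $I$ and column $J$. Let $\lambda_1,\lambda_2$ be its row and column collision probabilities, taken to be zero on an unhashed side. Let $\hat\zeta$ be the cell containing $(I,J)$, and let $\sigma_I,\sigma'_J$ be the row and column signs. Then*

$$\mathbb E(\hat\zeta-\sigma_I\sigma'_Jc_{IJ})^2\le\lambda_2|c_{I\cdot}|^2+\lambda_1|c_{\cdot J}|^2+\lambda_1\lambda_2\Gamma+\frac{V(1+\lambda_1N_1)(1+\lambda_2N_2)}{n'}.$$

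*The same bound holds for each recomputation in Step 3, with the corresponding sign change in the target.*

**Proof of Lemma D.1.** Each empirical entry has variance at most $V/g_2$. An empirical row thus has expected squared error at most $N_2V/g_2=VB_2$. Its norm is within $2\sqrt{VB_2}$ of the true norm with probability at least $3/4$. By Hoeffding's inequality and a union bound, all row medians have this accuracy with probability at least $1-t/8$.

On this event, if $I$ has rank $j$, then at least $j$ rows have true norm at least $|c_{I\cdot}|-4\sqrt{VB_2}$. Their squared norms sum to at most $\Gamma\le VB_1B_2$. Therefore

$$|c_{I\cdot}|^2\le\big(4\sqrt{VB_2}+\sqrt{VB_1B_2/j}\big)^2\le32VB_2+2VB_1B_2/j.$$

The argument for columns is symmetric. ∎

**Proof of Lemma D.2.** Given the hashes and signs, the mean of $\hat\zeta$ is

$$\zeta=\sum_{I',J'}\mathbf 1\{H(I')=H(I)\}\,\mathbf 1\{H'(J')=H'(J)\}\,\sigma_{I'}\sigma'_{J'}c_{I'J'},$$

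where $H'$ is the column hash. On an unhashed side, only the target index appears. Given the hashes, the sign products of distinct terms are orthonormal. Separating terms in the same row, in the same column, and elsewhere gives

$$\mathbb E(\zeta-\sigma_I\sigma'_Jc_{IJ})^2\le\lambda_2|c_{I\cdot}|^2+\lambda_1|c_{\cdot J}|^2+\lambda_1\lambda_2\Gamma.$$

For fixed $\boldsymbol z$, the same orthogonality gives

$$\mathbb Eu_{H(I)}(\boldsymbol z)^2\le1+\lambda_1N_1,\qquad \mathbb Ev_{H'(J)}(\boldsymbol z)^2\le1+\lambda_2N_2.$$

The row randomization, the column randomization, and the observations are mutually independent. Hence

$$\mathbb E(\hat\zeta-\zeta)^2\le\frac{\mathbb E\big[r^2u_{H(I)}(\boldsymbol Z)^2v_{H'(J)}(\boldsymbol Z)^2\big]}{n'}\le\frac{V(1+\lambda_1N_1)(1+\lambda_2N_2)}{n'}.$$

The two errors are orthogonal, so their mean squares add. Deterministic sign changes affect neither calculation. ∎
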